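# REPS and SGJ: Few-Round Distributed Join Algorithms for Submodular and Fractional Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential join algorithms reach the AGM bound and the submodular width through chains of dependent steps that grow with the query. We show how to avoid these chains in MapReduce. Let $Q$ join $n$ relations, with input size IN and output size OUT. Suppose each machine has memory $M\ge \mathrm{IN}^{\delta}$, for a constant $\delta>0$, and that $M$ exceeds a fixed polynomial in the size of $Q$. Then, with high probability:

1. If $Q$ has bounded arity, polynomially bounded output, and submodular width at most a constant $w$ over decompositions of depth at most $d$, then $Q$ can be computed in $O(d)$ rounds with $n^{O(1)}(\mathrm{IN}^{w+\epsilon}+\mathrm{OUT})$ communication, for every constant $\epsilon>0$.
2. For any arity, $Q$ can be computed with $O(\mathrm{IN}+n\cdot\mathrm{AGM})$ communication in $O(1+\log\rho^*)$ rounds, where $\rho^*$ is its fractional edge cover number. With $\mathrm{AGM}^{1+\epsilon}$ in place of AGM, $O(1+\log\frac1\epsilon)$ rounds suffice.

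The first result comes from an algorithm, REPS, that repeats one reweighting step a constant number of times. It uses no linear program, proof sequence or degree partition. The second comes from an algorithm, SGJ, that runs a worst-case optimal join on samples in order to partition the real input. In sequential form, REPS also attains the submodular width of every query with a singly exponential dependence on the query size.

## 1 Introduction

A distributed join algorithm pays for the data it communicates and for the rounds it runs. Afrati, Joglekar, Ré, Salihoglu and Ullman [4] asked how these costs trade off as the query grows. Their algorithm GYM takes a generalized hypertree decomposition of width $w$ and depth $d$. It materializes the bags in one round and then runs a parallel version of Yannakakis's algorithm [25]. In total it uses $O(d+\log n)$ rounds and $O(n(\mathrm{IN}^w+\mathrm{OUT})^2/M)$ communication. Depth governs the rounds, and width governs the communication.

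One round suffices for the bags because each is a join of only $w$ relations. Sequential algorithms achieve smaller exponents, namely the *fractional hypertree width* [16] and the *submodular width* [22], by building their bags in many steps. A worst-case optimal join extends partial tuples one attribute at a time. The algorithms for submodular width alternate between partitioning relations and joining the parts, and each decision depends on earlier results. Run directly on a cluster, both need a number of rounds that grows with the query, even when the decompositions are shallow.

This paper shows that the better exponents can be had for a constant number of additional rounds. This holds for bounded fractional width at any arity, and for bounded submodular width at bounded arity, up to $\epsilon$ in the exponent. As in GYM, the communication stays polynomial in the size of the query. Throughout, $n$ is the number of relations and $k$ the number of attributes. Our distributed results assume $M\ge\mathrm{IN}^\delta$ and $n,k\le M^{1/20}$, and hold with high probability.

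### 1.1 REPS: Submodular Width

Submodular width lets different output tuples use different decompositions. Let $\mathrm{subw}_d(Q)$ be the variant that allows only decompositions of depth at most $d$. It is at most the width, fractional or integral, of any single such decomposition. For $d\ge k$ it is the usual submodular width $\mathrm{subw}(Q)$.

▶ **Main Result 1.** Fix constants $a$, $w$ and $\epsilon>0$. A query with arity at most $a$, $\mathrm{subw}_d(Q)\le w$ and $\mathrm{OUT}\le\mathrm{IN}^{O(1)}$ can be computed in $O(d)$ rounds with $n^{O(1)}(\mathrm{IN}^{w+\epsilon}+\mathrm{OUT})$ communication. The degree of the polynomial in $n$ depends on $a$, $w$ and $\epsilon$.

The bags are built by *REPS*, for **RE**weighting of **P**artial **S**olutions (Section 5). REPS keeps a weighted table for every small set of attributes. Each iteration forms all marginals and conditional products of these tables and discards the light tuples.

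The weights of an output tuple's projections define a set function. Waiting for this function to become submodular could take a long time. Its *average over the iterations*, however, is nearly submodular after a number of iterations that does not depend on the size of the query.

▶ **Example 1.** Take $n/4$ cycles of length four that share one attribute. This query has fractional and generalized hypertree width 2, while $\mathrm{subw}_2=3/2$. GYM's bound is $O(\log n)$ rounds and $O(n(\mathrm{IN}^2+\mathrm{OUT})^2/M)$ communication. For polynomially bounded output, ours is $O(1)$ rounds and $n^{O(1)}(\mathrm{IN}^{3/2+\epsilon}+\mathrm{OUT})$ communication.

Under the same assumptions, a query of submodular width $w$ can be run with exponent $w+\epsilon$ in $O(n)$ rounds, $2w+\epsilon$ in $O(\sqrt n)$ rounds, or $3w+\epsilon$ in $O(\log n)$ rounds (Corollary 9).

### 1.2 SGJ: The AGM Bound

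The AGM bound [6] is the worst-case output size for given relation sizes. Since writing the output counts as communication, it is the natural worst-case target.

▶ **Main Result 2.** Every query, of any arity, can be computed with $O(\mathrm{IN}+n\cdot\mathrm{AGM})$ communication in $O(1+\log\rho^*)$ rounds. For $0<\epsilon\le1$, it can also be computed with $O(\mathrm{IN}+n\cdot\mathrm{AGM}^{1+\epsilon})$ communication in $O(1+\log\frac1\epsilon)$ rounds. The hidden constants do not depend on the query.

The algorithm is *SGJ*, for **S**ampled **G**eneric **J**oin (Section 6). It lets us evaluate any depth-$d$ decomposition of constant fractional width $w$ in $O(d)$ rounds with $(nk)^{O(1)}(\mathrm{IN}^w+\mathrm{OUT})$ communication, when the output is polynomially bounded (Corollary 15).

▶ **Example 2.** Take $n$ relations, with $n$ even, and for every set of $n/2$ of them an attribute that occurs in exactly that set. This query has $\rho^*=2$ and generalized hypertree width $\Theta(n)$ [16]. GYM's exponent grows linearly with $n$. SGJ uses $O(1)$ rounds and $O(n\,\mathrm{IN}^2)$ communication.

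## 2 Related Work

**Submodular Width.** Marx [22] gave the first algorithm, whose dependence on the query is doubly exponential. PANDA [2] attains the exact exponent by following a proof of an information inequality. PANDAExpress [3] and the primal algorithm Jaguar [1] are more recent alternatives. We know of no earlier bound on the parallel depth of such an algorithm that is independent of the query size.

REPS borrows two devices. Tables weighted by sub-probability measures, with truncated conditional products, come from PANDAExpress. Repairing a nearly submodular function by adding a concave function of the set size comes from Marx. Averaging iterates is also a familiar idea in online learning. Our contribution is to apply all the steps at once, to analyze their time average, and to use a correction whose size depends on the arity and not on $k$.

**Distributed Worst-case Optimal Joins.** The work closest to SGJ is by Joglekar and Ré [18]. For a *fixed* query they already obtain constantly many rounds and communication within the AGM bound, up to polylogarithmic factors. They partition every relation by degrees and process every combination of parts, so the hidden factor is at least exponential in $n$. BiGJoin [5] depends polynomially on the query but processes attributes one after another. SGJ combines few rounds with a factor linear in $n$.

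Keppeler, Schwentick and Spinrath [19] give constant-time PRAM algorithms, where the constant depends on the query. Work on the maximum load per machine [13, 20] also fixes the query. It does not charge for the output, so its bounds are incomparable with ours.

SGJ uses the potential function of worst-case optimal joins [23, 24], in the splitting and bitwise forms of [11, 12]. Running a sequential algorithm on a sample to save rounds is a standard MapReduce technique [21]. Removing the square from GYM's cost needs only known sorting-based joins [17].

**Depth.** Restricted models give evidence that some dependence on depth is necessary. There are round lower bounds for tuple-based algorithms [7], a characterization of shallow monotone circuits by shallow tree decompositions [9], and polynomial lower bounds for shortcutting directed graphs with auxiliary vertices [8]. This paper proves upper bounds only.

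## 3 Preliminaries

### 3.1 Decompositions and Widths

A query $Q=R_1\bowtie\cdots\bowtie R_n$ is a full natural join of nonempty relations. Relation $R_i$ has the nonempty attribute set $E_i$. We write $V=\bigcup_iE_i$ and $k=|V|$. The **arity** is $\max_i|E_i|$. The restriction of a tuple $x$ to $S$ is $x_S$.

A **tree decomposition** is a rooted tree with a bag $\chi(t)\subseteq V$ at each node. Every $E_i$ lies in some bag, and the nodes that contain any one attribute are connected. We can merge into its parent any node whose bag lies inside the parent's bag. This does not increase the depth, and it leaves at most $k+1$ nodes. We therefore take $1\le d\le k$ for depth bounds.

A **fractional edge cover** of $B\subseteq V$ is a vector $u\in[0,1]^n$ with $\sum_{i:A\in E_i}u_i\ge1$ for every $A\in B$. The least total weight of one is $\rho^*(B)$, and $\rho^*=\rho^*(V)$. The **fractional width** of a decomposition is the largest $\rho^*(\chi(t))$. We put
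$$\mathrm{AGM}=\min_u\prod_i|R_i|^{u_i}\le \mathrm{IN}^{\rho^*},$$
where $u$ ranges over covers of $V$. Atserias, Grohe and Marx [6] proved that $\mathrm{OUT}\le\mathrm{AGM}$.

A **polymatroid** is a monotone submodular function $h$ on the subsets of $V$ with $h(\emptyset)=0$. It is **edge-dominated** if $h(E_i)\le1$ for all $i$. Define
$$\mathrm{subw}_d(Q)=\max_{h\text{ edge-dominated}}\ \ \min_{\text{decompositions of depth}\le d}\ \ \max_t\ h(\chi(t)).$$

### 3.2 MapReduce and Cost Model

We use the model of [4]. In each round, mappers send every record to any number of reducers. A reducer receives at most $M$ records, computes locally, and streams out any number of records. Communication is the number of records sent or written.

In [4], a tuple over any set of attributes has unit cost. Accordingly, values have $O(\log\mathrm{IN})$ bits and a record has $O(k\log\mathrm{IN})$ bits. This is enough for a tuple and a few labels or numbers.

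### 3.3 Assumptions

1. $\mathrm{IN}^\delta\le M\le\mathrm{IN}$ for a constant $\delta>0$, and IN exceeds a sufficiently large constant. Hidden constants may depend on $\delta$.
2. $n,k\le M^{1/20}$.

"With high probability" (w.h.p.) means with probability $1-O(1/\mathrm{IN})$.

### 3.4 Basic Operations in MR

▶ **Lemma 3** ([14, 15, 17]). *On $L\le\mathrm{IN}^{O(1)}$ records, each of the following takes $O(1)$ rounds and $O(L)$ communication: sorting; computing ranks, sums or maxima within groups; and finding, for each search key, its predecessor in a sorted list. For larger $L$, both costs grow by a factor $O(\log_ML)$.*

These operations also give duplicate elimination, projection, lookup by key, and semijoin. Many instances can run side by side on disjoint machines. To distribute the records initially, we send them to random reducers. Our algorithms use $2^{O(k\log\mathrm{IN})}$ reducers, so by a Chernoff bound the probability of any overflow is $e^{-\Omega(M)}$.

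## 4 Distributed Yannakakis over Many Decompositions

A **table family** is a collection $\mathcal B$ of attribute sets with a relation $T_B$ over each $B\in\mathcal B$. It **covers $Q$ at depth $d$** if every output tuple $x$ has a decomposition of depth at most $d$ in which every bag $B$ satisfies $B\in\mathcal B$ and $x_B\in T_B$.

Exponentially many decompositions may be involved. We run Yannakakis's algorithm on all of them together, sharing subproblems as in the usual dynamic program over separators.

▶ **Lemma 4.** *Suppose $q$ tables, each with at most $H$ tuples, cover $Q$ at depth $d$, and that $q,H,\mathrm{OUT}\le\mathrm{IN}^{O(1)}$. Then w.h.p. $Q$ can be computed in $O(d)$ rounds with $(nkq)^{O(1)}(\mathrm{IN}+H+\mathrm{OUT})$ communication.*

**Proof.** Let $G$ be the graph on $V$ in which two attributes are adjacent if they share a relation. A *region* is either $V$ or a connected component of $G-B$ for some $B\in\mathcal B$. There are at most $1+qk$ regions. Let $\partial C$ be the set of neighbors of a region $C$ outside $C$.

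Call $B\in\mathcal B$ a *move* for $C$ if $\partial C\subseteq B$. The *children* of this move are the components $C'$ of $G[C\setminus B]$. Each is a region, and $\partial C'\subseteq B\cap(C\cup\partial C)$. Let $T_{B,C}$ be the projection of $T_B$ onto $B\cap(C\cup\partial C)$, semijoined with every relation whose attributes lie in that set. Define relations over $C\cup\partial C$ by $F_0(C)=\emptyset$ and
$$F_j(C)=\bigcup_{\text{moves }B}\ T_{B,C}\bowtie F_{j-1}(C_1')\bowtie\cdots\bowtie F_{j-1}(C_p'),\tag{1}$$
where $C'_1,\dots,C'_p$ are the children of the move.

*The relation $F_{d+1}(V)$ is the output.* A relation that meets $C$ lies within $C\cup\partial C$. It either lies within $B$ or meets a child. By induction, every tuple of $F_j(C)$ satisfies all relations that meet $C$.

Conversely, fix an output tuple $x$ and its decomposition. We claim that $x_{C\cup\partial C}\in F_j(C)$ whenever there is a node $t$ of height less than $j$ such that $\partial C\subseteq\chi(t)$ and the attributes of $C$ occur only in the subtree of $t$.

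To prove this, use the move $\chi(t)$. A child $C'$ is connected and avoids $\chi(t)$, so its attributes occur only in the subtree of one child $t'$ of $t$. Each attribute of $\partial C'$ occurs both in that subtree and in $\chi(t)$, and hence in $\chi(t')$. The claim follows by induction on $j$. At the root it gives $x\in F_{d+1}(V)$.

We evaluate (1) in three passes. Each handles all regions and moves of one level $j$ in parallel.

*Upward pass.* Compute $U_j(C)=\pi_{\partial C}F_j(C)$. Call a tuple of $T_{B,C}$ *live* at level $j$ if it matches $U_{j-1}(C')$ for every child $C'$. The relations of different children share attributes only inside $B$. So $U_j(C)$ is the union of the projections of the live tuples.

*Downward pass.* Start with $D_{d+1}(V)=U_{d+1}(V)$ and all other sets $D_j(C)$ empty. At level $j$, *keep* each live tuple that matches $D_j(C)$, and add its projection onto $\partial C'$ to $D_{j-1}(C')$ for every child $C'$.

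Put $F'_j(C)=F_j(C)\ltimes D_j(C)$. A tuple of $F'_{j-1}(C')$ matches a kept tuple of some region $C$. That tuple is live, so the other children can be filled in to give a tuple of $F'_j(C)$. By induction, every tuple of $F'_j(C)$ extends to an output tuple. Hence $|F'_j(C)|\le\mathrm{OUT}$.

*Join pass.* The relations $F'_j$ satisfy (1) with the kept tuples in place of $T_{B,C}$. For each child, rank the tuples that share each boundary value. Every kept tuple looks up the lengths of its $p\le k$ lists and emits all combinations of ranks. There are at most OUT combinations per move. Look up the $p$ parts of each combination, assemble them, and eliminate duplicates.

Each level of each pass takes $O(1)$ rounds by Lemma 3 and involves $(nkq)^{O(1)}(\mathrm{IN}+H+\mathrm{OUT})$ records. ◀

Only the join pass uses the bound on OUT. Without that bound, its costs grow by a factor $O(1+\log_M\mathrm{OUT})$. The upward pass alone decides whether the output is empty.

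## 5 REPS

### 5.1 The Algorithm

REPS builds a small covering family. Its parameters are a number $N\ge\mathrm{IN}$, an exponent $c>0$, a size limit $s$ that is at least the arity, and a number of iterations $r$. Let $\mathcal S$ consist of all attribute sets of size at most $s$. Put $q=|\mathcal S|$ and $J=3q^2$.

A **weighting** of $S$ assigns nonnegative weights, of total at most 1, to the tuples over $S$. For a weighting $p$ of $Y$ and a set $Z\subseteq Y$, the **marginal** $p^{\downarrow Z}(z)$ is the total weight of the tuples that extend $z$.

REPS keeps a weighting $p_S$ for every $S\in\mathcal S$. Initially all weights are zero. One iteration does the following for all $Z\in\mathcal S$ in parallel.

1. Form these *candidate* weightings of $Z$ from the current weightings.
   - **Input.** If $Z$ is the attribute set of some relation, fix one such relation and give each of its tuples weight $1/N$.
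   - **Marginal.** For each $Y\in\mathcal S$ with $Y\supseteq Z$, take $p_Y^{\downarrow Z}$.
   - **Product.** For each pair $X,Y$ with $X\cup Y=Z$, take
   $$z\ \mapsto\ p_X(z_X)\cdot\frac{p_Y(z_Y)}{p_Y^{\downarrow X\cap Y}(z_{X\cap Y})},\qquad\text{where }0/0=0 .$$
2. For each tuple, take its largest candidate weight, divide by $J$, and round down to a power of two.
3. Replace every weight below $N^{-c}$ by zero. The result is the new $p_Z$.

Each candidate has total weight at most 1, and there are at most $1+q+q^2\le J$ candidates. So the new $p_Z$ is a weighting, and it has at most $N^c$ tuples of positive weight.

After $r$ iterations, let $T_S$ be the set of tuples that had positive weight in $p_S$ *at any time*. Let $T_\emptyset$ consist of the empty tuple. Then $|T_S|\le rN^c$.

▶ **Lemma 5.** *An iteration can be carried out by $O(1)$ of the operations of Lemma 3, on $O(\mathrm{IN}+q^2N^c)$ records.*

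**Proof.** Only the products need care, since the join of two tables may be large. Group the tuples of $p_Y$ by their values on $X\cap Y$, and rank each group by decreasing weight. The tuple of rank $i$ carries at most a $1/i$ fraction of its group's weight. So its product with a tuple $y$ of $p_X$ can survive step 3 only if $i\le N^cp_X(y)$.

Each $y$ therefore requests ranks $1,\dots,\lfloor N^cp_X(y)\rfloor$ from its matching group. This makes at most $N^c$ requests for each pair $X,Y$. ◀

### 5.2 Averaging over the Iterations

Fix an output tuple $x$. Let $p^t_S$ be the weighting of $S$ after $t$ iterations, and define
$$g_t(S)=\min\{c,\ -\log_Np_S^t(x_S)\}\in[0,c],\qquad \bar g(S)=\frac1r\sum_{t=1}^rg_t(S).$$
If $\bar g(S)<c$, then $x_S\in T_S$.

▶ **Lemma 6.** *Let $\eta\ge c/r+\log_N(2J)$. Whenever the sets involved belong to $\mathcal S$:*

1. $\bar g(E_i)\le1+\eta$.
2. $\bar g(Z)\le\bar g(Y)+\eta$ *for* $Z\subseteq Y$.
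3. $\bar g(X\cup Y)+\bar g(X\cap Y)\le\bar g(X)+\bar g(Y)+2\eta$.

**Proof.** Put $\lambda=\log_N(2J)$. For every candidate $f$ for $Z$ in iteration $t$,
$$g_t(Z)\le-\log_Nf(x_Z)+\lambda.\tag{2}$$
Indeed, step 2 leaves weight at least $f(x_Z)/(2J)$. If step 3 removes that weight, the right side of (2) exceeds $c$.

Since $x$ is an output tuple, the input candidate gives $g_t(E_i)\le1+\lambda$. For $Z\subseteq Y$ we have
$$g_t(Z)\le g_{t-1}(Y)+\lambda.\tag{3}$$
This is trivial if $g_{t-1}(Y)=c$, and otherwise it follows from the marginal candidate. We also have
$$g_t(X\cup Y)+g_t(X\cap Y)\le g_{t-1}(X)+g_{t-1}(Y)+2\lambda.\tag{4}$$
If $g_{t-1}(X)$ or $g_{t-1}(Y)$ equals $c$, then (4) follows from (3) and $g_t(X\cup Y)\le c$. Otherwise, let $\mu>0$ be the marginal of $p^{t-1}_Y$ at $x_{X\cap Y}$. Applying (2) to the marginal and product candidates gives
$$g_t(X\cap Y)\le-\log_N\mu+\lambda,$$
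$$g_t(X\cup Y)\le g_{t-1}(X)+g_{t-1}(Y)+\log_N\mu+\lambda .$$
Their sum is (4).

Now average over $t=1,\dots,r$. The average of $g_{t-1}(S)$ is $\bar g(S)+(g_0(S)-g_r(S))/r$, which is at most $\bar g(S)+c/r$. ◀

Next we turn $\bar g$ into an exact polymatroid.

▶ **Lemma 7.** *Let $Q$ have arity at most $a\le s$ and $\mathrm{subw}_d(Q)\le w$. Suppose that*

- $\eta\ge c/r+\log_N(2J)$,
- $\eta s^2\ge c$ *or* $s\ge k$, *and*
- $c>w(1+3\eta as)$.

*Then the tables of REPS cover $Q$ at depth $d$.*

**Proof.** Fix an output tuple $x$ and its function $\bar g$. For $0\le j\le s$, let $\varphi(j)=\eta j(2s-j+1)$. Its increments are $\varphi(j+1)-\varphi(j)=2\eta(s-j)$. Each increment is at least $2\eta$, and each is $2\eta$ smaller than the one before.

Put $F(S)=\bar g(S)+\varphi(|S|)$. By Lemma 6, $F$ is monotone on $\mathcal S$, and
$$F(S\cup\{A,A'\})+F(S)\le F(S\cup\{A\})+F(S\cup\{A'\})\tag{5}$$
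for distinct $A,A'\notin S$ with $|S|+2\le s$. Define
$$h(S)=\begin{cases}0&\text{if }S=\emptyset,\\ \min\{c,F(S)\}&\text{if }1\le|S|\le s,\\ c&\text{if }|S|>s.\end{cases}$$
This function is monotone. If $s<k$, then $\varphi(s)\ge\eta s^2\ge c$, so $h$ equals $c$ on all sets of size at least $s$.

For submodularity it suffices to verify (5) for $h$, for every $S$ and all distinct $A,A'\notin S$. If either term on the right equals $c$, the inequality follows from monotonicity and $h\le c$. Otherwise $|S|+2\le s$, and both terms on the right agree with $F$. The inequality then follows from (5), because $h\le F$ on $\mathcal S$. So $h$ is a polymatroid.

For every relation, $h(E_i)\le1+\eta+\varphi(a)\le1+3\eta as$. Thus $h/(1+3\eta as)$ is edge-dominated. By the definition of $\mathrm{subw}_d$, some decomposition of depth at most $d$ has
$$h(B)\le w(1+3\eta as)<c$$
for every bag $B$. Each nonempty bag therefore has $|B|\le s$ and $\bar g(B)<c$. Hence $x_B\in T_B$ for every bag. ◀

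### 5.3 Rounds and Communication

▶ **Theorem 8 (First Main Result).** *Fix constants $a$, $w\ge1$ and $\epsilon>0$. Under the assumptions of Section 3.3, let $Q$ have arity at most $a$, $\mathrm{subw}_d(Q)\le w$ and $\mathrm{OUT}\le\mathrm{IN}^{O(1)}$. Then w.h.p. $Q$ can be computed in $O(d)$ rounds with $n^{O(1)}(\mathrm{IN}^{w+\epsilon}+\mathrm{OUT})$ communication. The tables are built in $O(1)$ rounds.*

**Proof.** Choose
$$c=w+\epsilon,\quad s=\lceil4awc/\epsilon\rceil,\quad r=2s^2,\quad\eta=c/s^2,\quad N=\max\{\mathrm{IN},(2J)^r\}.$$
Then $c/r+\log_N(2J)\le(c+1)/r\le\eta$, and $\eta s^2=c$. Also,
$$w(1+3\eta as)=w+3awc/s\le w+\tfrac34\epsilon<c.$$
So Lemma 7 applies.

The numbers $s$ and $r$ are constants, and $q\le(an+1)^s$. Hence $N^c\le n^{O(1)}\mathrm{IN}^{w+\epsilon}\le\mathrm{IN}^{O(1)}$. By Lemmas 3 and 5, REPS takes $O(1)$ rounds within the stated communication. Lemma 4 completes the computation. ◀

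The number of iterations is $O(a^2w^4/\epsilon^2)$ for $\epsilon\le1$. REPS does not use $d$, and it never searches for a decomposition.

▶ **Corollary 9.** *Under the assumptions of Section 3.3, let $Q$ have bounded arity, $\mathrm{subw}(Q)\le w=O(1)$ and $\mathrm{OUT}\le\mathrm{IN}^{O(1)}$. For every constant $\epsilon>0$, w.h.p. $Q$ can be computed with each of the following costs.*

| Rounds | Communication |
|---|---|
| $O(n)$ | $n^{O(1)}(\mathrm{IN}^{w+\epsilon}+\mathrm{OUT})$ |
| $O(\sqrt n)$ | $n^{O(1)}(\mathrm{IN}^{2w+\epsilon}+\mathrm{OUT})$ |
| $O(1+\log n)$ | $n^{O(1)}(\mathrm{IN}^{3w+\epsilon}+\mathrm{OUT})$ |

**Proof.** We have $k=O(n)$, which gives the first row. Polymatroids are monotone and subadditive. So for the other rows it suffices to rebuild any decomposition with $\nu\le k+1$ nodes at the stated depth, with each new bag inside a union of two, or three, old bags. For three bags and depth $O(\log\nu)$, this is the construction of Bodlaender [10] and of Log-GTA [4].

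For two bags, let $D=\lceil\sqrt\nu\rceil$. Some residue class of depths modulo $D$ contains at most $D$ nodes. Mark these nodes and the root, and close the marked set under lowest common ancestors. There are $O(D)$ marked nodes.

Each component of unmarked nodes has height less than $D$ and has at most one marked node $t$ directly below it. If $t$ exists, add $\chi(t)$ to every bag of the component and make $t$ a child of the component's top node. The result is a decomposition, since only attributes of $\chi(t)$ used the deleted edge. Consecutive marked nodes on a root-to-leaf path are now at distance at most two. So the depth is $O(D)$. ◀

The last construction also confirms the suggestion in [4, Section 8] that doubling the width should lower the depth polynomially.

A different choice of parameters removes both $\epsilon$ and the bound on the arity, at the price of more iterations.

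▶ **Corollary 10.** *Given $w\ge\mathrm{subw}(Q)$, any query with $k$ attributes and arity $a$ can be evaluated sequentially in time $2^{O(wak^2)}(\mathrm{IN}^w+\mathrm{OUT})\,\mathrm{polylog}(\mathrm{IN})$.*

**Proof.** Intersect relations that have the same attributes, so that $n\le2^k$. Take
$$s=k,\quad N=\max\{\mathrm{IN},2\},\quad\eta=\log_N(4J),\quad c=w(1+4\eta ak),\quad r=\lceil c\log_2N\rceil.$$
Then $c/r\le\log_N2$, and Lemma 7 applies with $d=k$. Since $J=3\cdot4^k$, we have $N^c=N^w(4J)^{4wak}=2^{O(wak^2)}\mathrm{IN}^w$. Run the procedures of Lemmas 5 and 4 with sequential sorting. The size assumptions in Lemma 4 serve only to bound rounds and are not needed here. ◀

## 6 SGJ

We now allow any arity. Compute on one machine a cover $u$ that attains AGM. Relations with $u_i=0$ are used only in a final filter. Until then, "relation" means one of positive weight.

### 6.1 Cells and Their Potential

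Write values in binary, so that a tuple over $V$ is a string of $b$ bits, with $\log_2\mathrm{IN}\le b=O(k\log\mathrm{IN})$. Fix an order on the bit positions. A relation *contains* the bits of its attributes. The relations containing a bit $v$ have total weight $W_v\ge1$.

A **cell** $y$ assigns values to some of the bits. Let $R_i(y)$ be the set of tuples of $R_i$ consistent with $y$. The **potential** of $y$ is
$$P(y)=\prod_i|R_i(y)|^{u_i}.$$
It is either 0 or at least 1, and it is at most 1 if all bits are assigned. Cells of potential 0 contain no output tuple and are discarded.

We use the following form of the weighted AM–GM inequality. If $\beta_i\in[0,1]$, and $\alpha_i>0$ have sum $\alpha\ge1$, then
$$\prod_i\beta_i^{\alpha_i}\le\prod_i\beta_i^{\alpha_i/\alpha}\le\sum_i\frac{\alpha_i}{\alpha}\beta_i.\tag{6}$$

▶ **Lemma 11** (see [11, 12, 24]). *If $y_0$ and $y_1$ are the two extensions of $y$ by one bit, then $P(y_0)+P(y_1)\le P(y)$.*

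**Proof.** Assume $P(y)>0$. For each extension $y_j$, apply (6) to the ratios $|R_i(y_j)|/|R_i(y)|$ of the relations containing the bit. Add the two inequalities. ◀

Thus, however we split cells, their potentials sum to at most AGM. A cell of small potential can be finished on one machine, even if some of its relations are still large.

▶ **Lemma 12.** *Let $P=P(y)\ge1$, and call $R_i(y)$ small if it has at most $P$ tuples. The small relations contain every attribute, and their join has at most $P$ tuples.*

**Proof.** Let $\theta$ be the total weight of the other relations. If $\theta>0$, then $P>P^\theta$, so $\theta<1$. The weights $u_i/(1-\theta)$ on the small relations form a fractional edge cover of $V$. By the AGM inequality, their join has at most $(P/P^\theta)^{1/(1-\theta)}=P$ tuples. ◀

### 6.2 Splitting a Cell from Samples

Put $\gamma=M^{-1/10}$ and $m=\lceil4b/\gamma^6\rceil$. By Section 3.3, $n,b\le1/\gamma$, so $nm\le5\gamma^{-8}$, which fits in memory.

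The operation $\mathrm{Split}(y,L)$ takes a cell with $P(y)>1$ and a number $L\ge1$. It draws $m$ independent uniform samples from each $R_i(y)$ and sends them all to one machine. For an extension $z$ of $y$, let $f_i(z)$ be the fraction of the $i$th sample that is consistent with $z$. The samples are **good** if
$$\frac{|R_i(z)|}{|R_i(y)|}\le f_i(z)+\gamma^3\quad\text{for all }i\text{ and }z.$$
By Hoeffding's inequality, they fail to be good with probability at most $n3^be^{-8b}$.

The machine maintains a set of cells, initially $\{y\}$. Each cell $z$ carries a score $\psi_i(z)$ for every relation, initially 1. Relation $i$ is **active** at $z$ if $\psi_i(z)\ge\gamma$. The cell is **closed** if
$$\Psi(z):=\prod_i\psi_i(z)^{2u_i}<L^{-2},$$
and it is **open** otherwise. For each bit $v$ unassigned in $y$, in order, the machine treats every open cell $z$ as follows.

- If the active relations containing $v$ have total weight less than $1/2$, it **skips** $v$ at $z$.
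- Otherwise, it replaces $z$ by its two extensions $z'$ on $v$. For each active relation containing $v$, it sets $\psi_i(z')=\max\{f_i(z'),\gamma^2\}$. All other scores are inherited.

The machine returns the final cells, which partition $y$. It generates them depth-first and streams them out.

An inactive relation is one whose sample has nearly run out. Waiting for fresh samples whenever one relation runs out could cost a round per relation. Split instead continues while enough weight remains active, and pays for this with the factor 2 in the exponent of $\Psi$.

▶ **Lemma 13.** *$\mathrm{Split}(y,L)$ returns at most $9bL^2$ cells. If the samples are good, each returned cell $z$ satisfies at least one of the following.*

- *(a) $P(z)\le3P(y)/L$.*
- *(b) For every bit $v$ unassigned in $z$, the relations that contain $v$ and have $|R_i(z)|\le2\gamma|R_i(y)|$ have total weight at least $W_v/2$.*

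*If in addition $L\le\gamma^{-1/2}$, then every returned cell assigns an initial segment of the bits unassigned in $y$, and it either satisfies (a) or assigns all bits.*

**Proof.** By induction, $\psi_i(z)\ge\max\{f_i(z),\gamma^2\}$ always holds, and $\psi_i(z)=f_i(z)$ when $i$ is active. Scores never increase.

Suppose $z$ is split into $z_0$ and $z_1$. For each active relation containing the bit,
$$\psi_i(z_0)+\psi_i(z_1)\le f_i(z)+2\gamma^2\le(1+2\gamma)\psi_i(z).$$
The exponents $2u_i$ of these relations sum to at least 1. So (6) gives $\Psi(z_0)+\Psi(z_1)\le(1+2\gamma)\Psi(z)$. The sum of $\Psi$ over the current cells therefore never exceeds $(1+2\gamma)^b\le e^2<8$. At most $8L^2$ cells are open at any time, so there are at most $8bL^2$ splits. This proves the first claim.

With good samples, $|R_i(z)|/|R_i(y)|\le(1+\gamma)\psi_i(z)$, because $\psi_i(z)\ge\gamma^2$. Hence
$$P(z)/P(y)\le(1+\gamma)^n\sqrt{\Psi(z)}\le3\sqrt{\Psi(z)},$$
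and every closed cell satisfies (a).

If a returned cell $z$ is open, so are all its ancestors. Each of its unassigned bits $v$ was therefore skipped. The inactive relations containing $v$ have weight more than $W_v-\frac12\ge W_v/2$. Each of them has $|R_i(z)|/|R_i(y)|\le(1+\gamma)\gamma\le2\gamma$. So $z$ satisfies (b).

Finally, a skip requires inactive relations of weight more than $1/2$, which forces $\Psi<\gamma$. If $L\le\gamma^{-1/2}$, such a cell is already closed, so no skip occurs. This gives the last claim. ◀

### 6.3 The Algorithm

SGJ has a slack parameter $\sigma$ with $1\le\sigma\le\mathrm{AGM}$. It starts from the empty cell and runs three phases.

1. **Coarse phase.** Repeatedly apply $\mathrm{Split}(y,(\sigma P(y))^{1/4})$, in parallel, to all cells with $P(y)>\mathrm{IN}^4$. The cells that remain at the end are called *seeds*.
2. **Fine phase.** Within each seed, repeatedly apply $\mathrm{Split}(y,\gamma^{-1/2})$, in parallel, to all cells with $P(y)>\gamma^{-9}$.
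3. **Final phase.** For each remaining cell, send its small relations to one machine and join them. Output the resulting tuples that satisfy all $n$ relations of $Q$.

The first two phases reach the data in different ways. Coarse cells are few enough that each can scan the whole input. Fine cells are prefixes, so they can be located in sorted copies of the relations.

▶ **Theorem 14 (Second Main Result).** *Under the assumptions of Section 3.3, w.h.p. SGJ computes any query with $O(\mathrm{IN}+n\sigma\,\mathrm{AGM})$ communication. It uses $O(1+\log\rho^*)$ rounds if $\sigma=1$. It uses $O(1+\log\frac1\epsilon)$ rounds if $\sigma=\mathrm{AGM}^\epsilon$ with $0<\epsilon\le1$.*

**Proof.** Every call to Split divides its cell, so there are at most $3^b$ calls. All samples are good except with probability at most $n9^be^{-8b}\le\mathrm{IN}^{-2}$. Assume they are good.

*Iterations of the coarse phase.* Consider a chain of cells, each returned by splitting the previous one, and all of potential greater than $\mathrm{IN}^4$. The last cell has an unassigned bit $v$, so $v$ is unassigned throughout the chain. The quantity
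$$\sum_{i\text{ containing }v}u_i\log|R_i(y)|$$
starts at most $W_v\log\mathrm{IN}$, never increases, and stays nonnegative. A step of type (b) lowers it by at least $(W_v/2)\log\frac1{2\gamma}$. So there are $O(1)$ steps of type (b).

A step of type (a) takes $Z=\sigma P(y)$ to at most $3Z^{3/4}\le Z^{7/8}$. Along the chain, $Z$ never increases and lies between $\sigma\mathrm{IN}^4$ and $\sigma\mathrm{AGM}$. So if the coarse phase runs at all, its number of iterations is
$$I=O\Bigl(1+\log\frac{\log(\sigma\mathrm{AGM})}{\log(\sigma\mathrm{IN})}\Bigr).$$
The ratio is at most $\rho^*\le n$. If $\sigma=\mathrm{AGM}^\epsilon$, it is also at most $1+1/\epsilon$.

*Cost of the coarse phase.* Splitting $y$ creates at most $9b\sqrt{\sigma P(y)}\le\sigma P(y)/\mathrm{IN}$ cells. By Lemma 11, one iteration creates at most $\Gamma=\lceil\sigma\mathrm{AGM}/\mathrm{IN}\rceil$ cells.

Form $\Gamma$ groups of machines. Send the input to every group, and send each new cell to a random group. The expected number of cells in a group is at most 1. So no group gets more than IN cells, except with probability $\Gamma2^{-\mathrm{IN}}$, which is negligible.

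Each group pairs its cells with all input tuples. It then computes and ranks the relations $R_i(y)$, computes the potentials, and fetches samples by random rank. A group handles $\mathrm{IN}^{O(1)}$ records, so Lemma 3 applies however large AGM is. An iteration takes $O(1)$ rounds and $O(\Gamma\cdot\mathrm{IN})=O(\sigma\mathrm{AGM})$ communication.

There are $O(1+I\sigma\mathrm{AGM}/\mathrm{IN})$ seeds. Each keeps its own copy of the input tuples consistent with it, including those of the relations of weight zero.

*Fine phase.* Fix a seed $y^*$, and sort each $R_i(y^*)$ lexicographically. By Lemma 13, every cell $y$ below $y^*$ assigns an initial segment of the remaining bits. So $R_i(y)$ is an interval of the sorted list, and two predecessor searches find it.

Splitting $y$ requires $nm\le5\gamma^{-8}$ samples. It creates at most $9\gamma^{-2}$ cells, each of which needs $2n$ searches. In all, these are fewer than $\gamma^{-9}<P(y)$ requests. By Lemma 11, one iteration within the seed handles $O(\mathrm{IN}+P(y^*))=O(\mathrm{IN}^4)$ records, and so it takes $O(1)$ rounds.

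Each new cell either has all bits assigned or has potential smaller by a factor of at least $M^{1/20}/3$. Since $P(y^*)\le\mathrm{IN}^4$, there are $O(1)$ iterations.

*Final phase.* The small relations of a final cell $y$ have at most $nP(y)\le n\gamma^{-9}\le M^{19/20}$ tuples, so they fit on one machine. By Lemma 12, their join consists of at most $P(y)$ tuples over $V$. These tuples lie in the cell and include all of its output tuples. Each is checked against the $n$ relations by lookups in the seed's copy of the input. This takes $O(1)$ rounds and $O(\mathrm{IN}+nP(y^*))$ communication per seed.

Every output tuple lies in exactly one final cell, so it is reported exactly once. The potentials of the seeds sum to at most AGM, and $I=O(n)$. The total communication is therefore $O(\mathrm{IN}+n\sigma\mathrm{AGM})$, and the number of rounds is $O(1+I)$. ◀

▶ **Corollary 15.** *Under the assumptions of Section 3.3, suppose we are given a depth-$d$ decomposition of constant fractional width $w$, and that $\mathrm{OUT}\le\mathrm{IN}^{O(1)}$. Then, for any arity, w.h.p. $Q$ can be computed in $O(d)$ rounds with $(nk)^{O(1)}(\mathrm{IN}^w+\mathrm{OUT})$ communication.*

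**Proof.** We may assume there are at most $k+1$ bags. For each nonempty bag $B$, in parallel, use SGJ to compute the join $T_B$ of the projections $\pi_{B\cap E_i}R_i$ of the relations that meet $B$. The proof of Theorem 14 needs IN only as an upper bound on the input size. This join has fractional edge cover number at most $w$. So it takes $O(1)$ rounds and $O(n\,\mathrm{IN}^w)$ communication, and $|T_B|\le\mathrm{IN}^w$. The tables cover $Q$ at depth $d$. Apply Lemma 4. ◀

## 7 Conclusions and Future Work

GYM separates a distributed join into building bags and combining them. We have shown that the first stage takes constantly many rounds for bounded fractional width, and for bounded submodular width at bounded arity with an $\epsilon$ loss in the exponent. For these queries and polynomially bounded outputs, the size of the query affects our round bound only through the depth of its decompositions.

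Three questions remain open. First, REPS uses a number of iterations quadratic in the arity, and the degree of its polynomial overhead is large. Can the dependence on the arity be removed, as it is in SGJ? Second, can the $\log\rho^*$ rounds of SGJ be made an absolute constant with no loss in the exponent? Third, we have proved no lower bound. It would be valuable to identify a broad class of $O(d)$-round algorithms for which depth-bounded submodular width is the optimal exponent.

## References

1. M. Abo Khamis and H. Chen. Jaguar: A primal algorithm for conjunctive query evaluation in submodular-width time. arXiv:2603.13624, 2026.
2. M. Abo Khamis, H. Q. Ngo, and D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? *PODS*, 2017.
3. M. Abo Khamis, H. Q. Ngo, and D. Suciu. PANDAExpress: A simpler and faster PANDA algorithm. Preprint, 2025.
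4. F. N. Afrati, M. R. Joglekar, C. Ré, S. Salihoglu, and J. D. Ullman. GYM: A multiround distributed join algorithm. *ICDT*, 2017. arXiv:1410.4156.
5. K. Ammar, F. McSherry, S. Salihoglu, and M. Joglekar. Distributed evaluation of subgraph queries using worst-case optimal low-memory dataflows. *PVLDB*, 2018.
6. A. Atserias, M. Grohe, and D. Marx. Size bounds and query plans for relational joins. *SIAM J. Comput.*, 2013.
7. P. Beame, P. Koutris, and D. Suciu. Communication steps for parallel query processing. *PODS*, 2013.
8. A. Bernstein, H. Fleischmann, B. Haeupler, G. Hoppenworth, and T. Saranurak. Polynomial lower bounds for Steiner shortcuts via test functions. arXiv:2611.07043, 2026.
9. C. S. Bhargav, S. Chen, R. Curticapean, and P. Dwivedi. Monotone bounded-depth complexity of homomorphism polynomials. arXiv:2505.22894, 2025.
10. H. L. Bodlaender. NC-algorithms for graphs with small treewidth. *WG*, 1988.
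11. F. Capelli, O. Irwin, and S. Salvati. A simple algorithm for worst case optimal join and sampling. *ICDT*, 2025.
12. S. Deng, S. Lu, and Y. Tao. On join sampling and the hardness of combinatorial output-sensitive join algorithms. *PODS*, 2023.
13. S. Frisk, A. Fan, and P. Koutris. κ-Join: Combining vertex covers for parallel joins. arXiv:2603.10177, 2026.
14. M. T. Goodrich. Communication-efficient parallel sorting. *SIAM J. Comput.*, 1999.
15. M. T. Goodrich, N. Sitchinava, and Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. *ISAAC*, 2011.
16. M. Grohe and D. Marx. Constraint solving via fractional edge covers. *ACM Trans. Algorithms*, 2014.
17. X. Hu, Y. Tao, and K. Yi. Output-optimal parallel algorithms for similarity joins. *PODS*, 2017.
18. M. Joglekar and C. Ré. It's all a matter of degree: Using degree information to optimize multiway joins. *ICDT*, 2016. arXiv:1508.01239.
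19. J. Keppeler, T. Schwentick, and C. Spinrath. Work-efficient query evaluation in constant time with PRAMs. arXiv:2301.08178.
20. P. Koutris, P. Beame, and D. Suciu. Worst-case optimal algorithms for parallel query processing. *ICDT*, 2016.
21. S. Lattanzi, B. Moseley, S. Suri, and S. Vassilvitskii. Filtering: A method for solving graph problems in MapReduce. *SPAA*, 2011.
22. D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *J. ACM*, 2013.
23. H. Q. Ngo, E. Porat, C. Ré, and A. Rudra. Worst-case optimal join algorithms. *PODS*, 2012.
24. H. Q. Ngo, C. Ré, and A. Rudra. Skew strikes back: New developments in the theory of join algorithms. *SIGMOD Record*, 2013.
25. M. Yannakakis. Algorithms for acyclic database schemes. *VLDB*, 1981.
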